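\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ttr}{\theta_{\mathrm{tr}}}

\title{\LARGE \bf
Bounded Conservatism in Data-driven Estimator Synthesis\\ with Instantaneous Noise
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Robust estimators can be synthesized from data by optimizing over a convex family of quadratic matrix inequalities that hold for all consistent parameters.
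For instantaneous noise, the family of Br\"andle and Allg\"ower needs a prior, and we show that its conservatism is unbounded.
We construct a larger family, given by linear matrix inequalities (LMIs) of polynomial size, that also contains the dualized S-lemma descriptions of the data-informativity framework.
Priors are optional and, if present, are taken to be concave.
For a $p\times n$ parameter matrix and any data set, the family contains every nondegenerate matrix ellipsoid around the consistent set once its radius is enlarged by any factor above $\sqrt{np}$.
This constant is sharp for the family.
Larger LMIs, still linear in the number of samples, bring it arbitrarily close to one, whereas an exact LMI description need not exist.
For bounded consistent sets, we also bound the conservatism of the estimator synthesis relative to the best common quadratic storage function.
\end{abstract}

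\section{Introduction}
Noisy measurements rarely determine a system uniquely.
Direct data-driven methods therefore certify performance for every system that explains the data \cite{Waarde2022,Berberich2023}.
For the regression model
\begin{equation}
	Y_k=\ttr X_k+W_k,\qquad k=1,\ldots,N, \label{eq:model}
\end{equation}
with a separate, or instantaneous, bound on each disturbance $W_k$, these systems form an intersection $\Theta$ of $N$ convex sets.
To use robust control tools, one encloses $\Theta$ by a quadratic matrix inequality (QMI)
\begin{equation}
	F_P(\theta):=\begin{bmatrix}\theta\\ I\end{bmatrix}^\top P\begin{bmatrix}\theta\\ I\end{bmatrix}\succeq0 . \label{eq:QMI}
\end{equation}
Estimator synthesis is jointly convex in the estimator and the multiplier $P$ \cite{Braendle2024}.
Its quality thus depends on how large a convex family of valid multipliers is available.

The data-informativity framework combines the samples by the S-lemma and yields QMIs in $\theta^\top$ \cite{Waarde2022,Bisoffi2021}.
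Dualization turns them into the form \eqref{eq:QMI}, but it is nonlinear in the weights of the S-lemma, so the weights are fixed before the synthesis.
Br\"andle and Allg\"ower \cite[Theorem~1]{Braendle2025} avoid this step.
They use a prior bound on $\theta$ to derive one QMI of the form \eqref{eq:QMI} per sample and then take nonnegative combinations.
They regard the two descriptions as complementary and give no bound on the conservatism of the combined QMI.
More recent work first encloses the noise in a generalized Frobenius ball \cite{Huang2026} or in a matrix ellipsoid \cite{Kaminaga2026}.
As noted in \cite{Huang2026}, tractable necessary and sufficient conditions for instantaneous bounds are not available.

A different line of work uses matrix sums of squares (SOS) \cite{SchererHol2006}.
They give asymptotically exact relaxations in robust control \cite{Scherer2006} and have been applied to noisy data \cite{Miller2024}.
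The general degree bounds, however, depend on the constraints \cite{Huang2024}, which here means on the data.
Closely related are the certificates for the containment of spectrahedra in \cite{Helton2013,Kellner2015}, and the scaling factors known for the criterion of \cite{Helton2013} on symmetric sets \cite{Helton2019}.

In this work, we apply such certificates to a matrix that is affine in both $P$ and $\theta$.
This gives convex cones $\cP_0\subseteq\cP_1\subseteq\ldots$ of valid multipliers, each described by linear matrix inequalities (LMIs) of size linear in $N$.
No prior and no rank condition on the individual samples is needed.
If the priors are concave or absent, our main theorem improves \cite[Theorem~1]{Braendle2025} in three ways.
First, $\cP_0$ contains the multipliers computed in \cite{Braendle2025} for all values of their tuning parameters, and the dualized multipliers for all weights.
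Second, the QMIs in $\cP_0$ together describe a bounded $\Theta$ exactly.
Third, a converse holds: every nondegenerate matrix ellipsoid containing $\Theta\subset\R^{p\times n}$ belongs to $\cP_r$ after scaling by any factor above a constant $\kappa_r$.
This constant does not depend on the data, equals $\sqrt{np}$ for $r=0$, and tends to one.
We show that it is exact for $r=0$ and sharp up to an absolute constant for every $r$.
For the two earlier families, no finite constant exists.
Lastly, we transfer the converse to the estimator synthesis and discuss two analytical examples.

\emph{Notation}:
The Euclidean and the spectral norm are written $\|\cdot\|$, and $e_i$ is the $i$-th unit vector.
A star stands for a factor or block that is determined by symmetry.
A symmetric $P\in\R^{(p+n)\times(p+n)}$ has blocks $P_{ij}$ with $P_{11}\in\R^{p\times p}$, and $\cZ(P)$ is the solution set of \eqref{eq:QMI}.
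We set
\begin{equation*}
	\Pi(M,C,S)=\begin{bmatrix}-M&MC\\ \star&S-C^\top MC\end{bmatrix},
\end{equation*}
which describes the set $(\theta-C)^\top M(\theta-C)\preceq S$.
For $M\succ0$ and $S\succ0$, we call this set a nondegenerate matrix ellipsoid.
Further, $\cD(\Delta)=\left[\begin{smallmatrix}0&\Delta\\ \Delta^\top&0\end{smallmatrix}\right]$.
A matrix polynomial is SOS if it equals $H^\top H$ for some matrix polynomial $H$.

\section{Set-membership estimation}\label{sec:sme}
We consider \eqref{eq:model} with $X_k\in\R^{n\times m}$, $Y_k\in\R^{p\times m}$, and $W_k^\top Q_kW_k\preceq R_k$, where $Q_k\succeq0$ and $R_k\succeq0$ are known.
With the residual $E_k=\theta X_k-Y_k$, sample $k$ defines
\begin{equation*}
	F_k(\theta)=R_k-E_k^\top Q_kE_k,\quad \Sigma_k=\{\theta\mid F_k(\theta)\succeq0\}.
\end{equation*}
Since $Q_k$ may be singular, bounds on single entries of $\theta$ also have this form.
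In addition, $N_0\geq0$ prior QMIs $F_{N+i}:=F_{\Phi_i}\succeq0$ may be known to hold for $\ttr$.
Their common solution set is $\Sigma_0$, which is the whole space if $N_0=0$.
The consistent set is
\begin{equation*}
	\Theta=\Sigma_0\cap\Sigma_1\cap\ldots\cap\Sigma_N .
\end{equation*}
It is closed and contains $\ttr$.
We call $P$ valid if $\Theta\subseteq\cZ(P)$.

\subsection{Single Data Point}
We first recall \cite[Theorem~1]{Braendle2025}.
Let $X_k$ have full column rank, and put $G=X_k^\dagger$ and $G_0=I-X_kG$.
Choose $\bar\theta$, $\nu>0$, $\hat R\succ0$, and $\hat Q\succeq0$ such that $R_k\preceq\nu^2\hat R$ and
\begin{equation}
	\hat F:=G_0^\top\big(\hat Q-(1+\nu^2)[\star]^\top Q_k(\theta-\bar\theta)\big)G_0\succeq0 \label{eq:BAcond}
\end{equation}
on $\Sigma_0$.
Then $\Sigma_k\cap\Sigma_0\subseteq\cZ(\hat\Phi_k)$ for
\begin{equation}
	\begin{aligned}
	\hat\Phi_k&=\Pi(Q_k,\,Y_kG+\bar\theta G_0,\,\hat S),\\
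	\hat S&=G^\top(R_k+\hat R)G+G_0^\top\hat QG_0 .
	\end{aligned} \label{eq:BAmult}
\end{equation}
Moreover, $\cZ(\hat\Phi_k)$ approaches $\Sigma_k$ for small $\hat R$ and sufficiently large $\hat Q$.
In \cite[Corollary~1]{Braendle2025}, condition \eqref{eq:BAcond} is enforced by
\begin{equation}
	\Pi\big((1+\nu^2)Q_k,\bar\theta,\hat Q\big)\succeq\textstyle\sum_i\lambda_i\Phi_i,\qquad\lambda_i\geq0. \label{eq:BAlmi}
\end{equation}
The synthesis then uses nonnegative combinations of the $\hat\Phi_k$ and $\Phi_i$.

One could try to improve this result by better choices of $\hat R$ and $\hat Q$.
The next lemma limits what this can achieve, since it applies to every method that adds up QMIs for single samples.

\begin{lemma}\label{lem:barrier}
	Suppose $\Sigma_0$ contains all $\theta$ with $\|\theta-\ttr\|\leq\beta$, and $P=\sum_kP^{(k)}$ with $\Sigma_k\cap\Sigma_0\subseteq\cZ(P^{(k)})$.
	If $U\in\R^{n\times l}$ has $l>m$ orthonormal columns and $\|u\|=1$, then
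	\begin{equation}
		\tr\big(U^\top F_P(\ttr)U\big)\geq-(l-m)\beta^2u^\top P_{11}u. \label{eq:barrier}
	\end{equation}
	In particular, if $n>m$ and $P_{11}\prec0$, then $\cZ(P)$ has diameter at least $2\beta\sqrt{1-m/n}$.
\end{lemma}
\begin{proof}
	Since \eqref{eq:barrier} is linear in $P$, it suffices to prove it for $P=P^{(k)}$.
	Choose an orthonormal basis $g_1,\ldots,g_l$ of the range of $U$ with $g_j^\top X_k=0$ for $j\leq l-m$.
	For these $j$, both matrices $\ttr\pm\beta ug_j^\top$ lie in $\Sigma_k\cap\Sigma_0$.
	Averaging $g_j^\top F_Pg_j\geq0$ over the two signs gives
	\begin{equation*}
		g_j^\top F_P(\ttr)g_j+\beta^2u^\top P_{11}u\geq0 .
	\end{equation*}
	For the other $j$, we have $g_j^\top F_P(\ttr)g_j\geq0$.
	The sum over $j$ is \eqref{eq:barrier}.

	For the second claim, write $P=\Pi(M,C,S)$ with $M\succ0$, so that $S\succeq F_P(\ttr)$.
	By \eqref{eq:barrier} with $U=I$, there is a unit eigenvector $v$ of $S$ with eigenvalue at least $(1-m/n)\beta^2u^\top Mu$.
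	Hence $C\pm\beta\sqrt{1-m/n}\,uv^\top\in\cZ(P)$.
\end{proof}

For $m=1$, the combined QMI therefore shrinks the diameter of such a ball by at most the factor $\sqrt{1-1/n}$.
This holds for any number of samples, even if they are noise-free and determine $\ttr$.
The samples must be treated jointly.

\subsection{Multiple Data Points}
To each multiplier, we assign the matrix
\begin{equation*}
	L_P(\theta)=\begin{bmatrix}-P_{11}&-P_{11}\theta\\ \star&P_{22}+P_{21}\theta+\theta^\top P_{12}\end{bmatrix},
\end{equation*}
which is linear in $P$ and affine in $\theta$.
It satisfies
\begin{equation}
	L_P=\diag(0,F_P)-\begin{bmatrix}I&\theta\end{bmatrix}^\top P_{11}\begin{bmatrix}I&\theta\end{bmatrix}. \label{eq:LF}
\end{equation}
For $P=\Pi(M,C,S)$ with $M\succ0$, we also have
\begin{equation}
	L_P=[\star]^\top\underbrace{\begin{bmatrix}M^{-1}&\theta-C\\ \star&S\end{bmatrix}}_{=:\,L}\begin{bmatrix}M&MC\\0&I\end{bmatrix}. \label{eq:LL}
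\end{equation}

For an integer $r\geq0$, let $\cM_r$ consist of all finite sums of matrix polynomials in $\theta$, of any common size, of the forms
\begin{equation*}
	H_0^\top H_0\quad\text{and}\quad H^\top F_kH,\qquad k=1,\ldots,N+N_0,
\end{equation*}
with $\deg H_0\leq r+1$ and $\deg H\leq r$.
These are the certificates of \cite{SchererHol2006}.
They are positive semidefinite on $\Theta$, and $\cM_r$ is closed under nonnegative combinations and under $K\mapsto T^\top KT$ for constant $T$.
Our parameterization is
\begin{equation}
	\cP_r=\{P\mid L_P\in\cM_r\}. \label{eq:cone}
\end{equation}

This convex cone is described by LMIs.
Indeed, $H^\top F_kH$ is linear in $hh^\top$, where $h$ collects the coefficients of $H$.
A sum of such terms is thus linear in one positive semidefinite matrix, and matching coefficients with $L_P$ gives linear equations.
Each sample contributes one block of size $m(n+p)\binom{np+r}{r}$, and each prior one with $n$ in place of $m$.
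The SOS term contributes one block of size $(n+p)\binom{np+r+1}{r+1}$.
For $r=0$, $m=1$, and $N_0=0$, the condition reads
\begin{equation*}
	L_P-\sum_{k=1}^NF_k\Lambda_k=[\star]^\top Z\left(\begin{bmatrix}1\\ \mathrm{vec}\,\theta\end{bmatrix}\otimes I_{n+p}\right)
\end{equation*}
with $Z\succeq0$ and matrices $\Lambda_k\succeq0$ of size $n+p$.

We will often write a QMI as a norm bound.
Let $\Delta=T_1(\theta-C)T_2$ with invertible $T_1$, $T_2$, and let $\sigma>0$.
Then $P=\Pi(T_1^\top T_1,C,\sigma^2(T_2T_2^\top)^{-1})$ describes the set $\|\Delta\|\leq\sigma$.
A congruence of $L$ in \eqref{eq:LL} with $\diag(\sqrt\sigma\,T_1^\top,T_2/\sqrt\sigma)$ shows
\begin{equation}
	P\in\cP_r\iff\sigma I+\cD(\Delta)\in\cM_r. \label{eq:normform}
\end{equation}

\begin{assumption}\label{ass:concave}
	The priors are concave, i.e., the upper left $p\times p$ block of each $\Phi_i$ is negative semidefinite.
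\end{assumption}

Assumption~\ref{ass:concave} is void if there is no prior, and it holds for priors given by norm bounds.
We need it only for the converse statements.
Their starting point is the following form of Lagrange duality, which requires no Slater condition.

\begin{lemma}\label{lem:affine}
	Suppose Assumption~\ref{ass:concave} holds and $\Theta$ is bounded.
	Then every affine function $\ell$ that is positive on $\Theta$ lies in $\cM_0$.
\end{lemma}
\begin{proof}
	The function $f_0=\min_k\lambda_{\min}(F_k)$ is concave and continuous.
	Its superlevel set $\Theta$ is nonempty and bounded, so all its superlevel sets are bounded \cite[Corollary~8.7.1]{Rockafellar1970}.
	Hence $f=\min(f_0,-\ell)$ attains its supremum.
	This supremum is negative, because $f<0$ everywhere.
	Now $f(\theta)$ is the minimum of
	\begin{equation*}
		\textstyle\sum_k\tr(\Lambda_kF_k(\theta))-\mu\ell(\theta)
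	\end{equation*}
	over the compact convex set given by $\mu\geq0$, $\Lambda_k\succeq0$, and $\mu+\sum_k\tr\Lambda_k=1$.
	This expression is concave in $\theta$ and linear in $(\mu,\Lambda)$.
	By the minimax theorem, one choice of $(\mu,\Lambda)$ makes $s=\mu\ell-\sum_k\tr(\Lambda_kF_k)$ positive for all $\theta$.
	Evaluating at $\ttr$ shows $\mu>0$.
	A positive polynomial of degree at most two is a sum of squares of affine functions.
	Thus $\mu\ell=s+\sum_k\tr(\Lambda_kF_k)\in\cM_0$.
\end{proof}

Next, we pass from scalar bounds to bounds on the spectral norm.
Define $c_0(d)=\sqrt d$ and
\begin{equation}
	c_r(d)=\Bigg(\prod_{j=0}^{r-1}\frac{d+2j}{1+2j}\Bigg)^{\frac1{2r}},\qquad r\geq1. \label{eq:cr}
\end{equation}
The product is at most $\binom{d-1+r}{r}\leq(r+1)^{d-1}$, so $c_r(d)\to1$ as $r\to\infty$.
The idea of replacing a maximum over spheres by a high moment is taken from Barvinok \cite{Barvinok2002}.
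Here we need it in the form of a matrix certificate.

\begin{lemma}\label{lem:norm}
	Suppose Assumption~\ref{ass:concave} holds, $\Theta$ is bounded, and $\Delta\in\R^{d_1\times d_2}$ is affine in $\theta$.
	\begin{enumerate}[i)]
		\item If $a$, $b$ are vectors with positive entries and $|\Delta_{ij}|<a_ib_j$ on $\Theta$ for all $i,j$, then $\|a\|\|b\|I+\cD(\Delta)\in\cM_0$.
		\item If $\|\Delta\|<1$ on $\Theta$, then $c_r(d_1)c_r(d_2)I+\cD(\Delta)\in\cM_r$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	i) After replacing $(a,b)$ by $(ta,b/t)$, we may assume $\|a\|=\|b\|$.
	For all vectors $\xi$ and $v$,
	\begin{align*}
		&\|b\|^2\|\xi\|^2+2\xi^\top\Delta v+\|a\|^2\|v\|^2\\
		&\quad=\frac12\sum_{i,j}\sum_{\pm}\Big(1\pm\frac{\Delta_{ij}}{a_ib_j}\Big)(b_j\xi_i\pm a_iv_j)^2 .
	\end{align*}
	The affine factors lie in $\cM_0$ by Lemma~\ref{lem:affine}, which proves i).

	ii) For $r=0$, apply i) with all entries of $a$ and $b$ equal to one.
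	Let $r\geq1$, $\kappa=c_r(d_1)c_r(d_2)$, and $D=\cD(\Delta)$.

	First, take unit vectors $u$, $v$ and put $t=u^\top\Delta v$.
	Lemma~\ref{lem:affine} gives $1\pm t\in\cM_0$, and therefore
	\begin{equation*}
		1-t^{2r}=\frac12\sum_{j=0}^{r-1}\sum_\pm\big(t^j(1\pm t)\big)^2(1\mp t)\in\cM_r .
	\end{equation*}
	Let $h=\E\,t^{2r}$ for independent $u$, $v$ that are uniform on the unit spheres.
	The mean of a random vector with compact range in a finite-dimensional space is a finite convex combination of its values.
	Hence $1-h\in\cM_r$.

	Second, we compute $h$.
	Put $\Gamma=\Delta^\top\Delta$ and $t_j=\tr\,\Gamma^j$.
	For a standard Gaussian $g\in\R^{d_2}$, Wick's formula writes $\E(g^\top\Gamma g)^r$ as a sum of $\prod_{j<r}(1+2j)$ terms, one for each pairing.
	Each term is a product
	\begin{equation}
		t_{j_1}\cdots t_{j_l},\qquad j_i\geq1,\quad j_1+\ldots+j_l=r. \label{eq:traces}
	\end{equation}
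	The length of $g$ is independent of its direction, and $\E\|g\|^{2r}=\prod_{j<r}(d_2+2j)$.
	So $c_r(d_2)^{2r}\,\E(v^\top\Gamma v)^r$ is an average of products \eqref{eq:traces}.
	In the same way, $\E(u^\top w)^{2r}=c_r(d_1)^{-2r}\|w\|^{2r}$ for fixed $w$.
	Taking $w=\Delta v$, we see that $\kappa^{2r}h$ is an average of products \eqref{eq:traces}.

	Third, we compare these products with $D^{2r}$.
	The matrix $D^{2j}$ is block diagonal.
	Each of its two blocks equals $H^\top H$, where $H$ is an alternating product of $j$ factors $\Delta$ and $\Delta^\top$ with $\tr(H^\top H)=t_j$.
	Lagrange's identity
	\begin{equation*}
		\tr(H^\top H)\|z\|^2-\|Hz\|^2=\sum_i\sum_{l<l'}(H_{il}z_{l'}-H_{il'}z_l)^2
	\end{equation*}
	shows that $t_jI-D^{2j}$ is SOS.
	The polynomial $t_j$ is SOS as well.
	If $\alpha I-D^{2i}$ is SOS for a scalar polynomial $\alpha$, then so is
	\begin{equation*}
		\alpha t_jI-D^{2i+2j}=t_j(\alpha I-D^{2i})+D^i(t_jI-D^{2j})D^i .
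	\end{equation*}
	By induction and averaging, $\kappa^{2r}hI-D^{2r}$ is SOS with factors of degree at most $r$.
	Adding $\kappa^{2r}(1-h)I$ gives $\kappa^{2r}I-D^{2r}\in\cM_r$.

	Finally, $\varphi(s)=s^{2r}+2r\kappa^{2r-1}s+(2r-1)\kappa^{2r}$ is convex with $\varphi(-\kappa)=\varphi'(-\kappa)=0$.
	It is thus a nonnegative univariate polynomial, hence a sum of squares, and $\varphi(D)$ is SOS.
	The claim follows from
	\begin{equation*}
		2r\kappa^{2r-1}(\kappa I+D)=\varphi(D)+(\kappa^{2r}I-D^{2r}).
	\end{equation*}
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
	Let $r\geq0$ and $\kappa_r=c_r(p)c_r(n)$, so that $\kappa_0=\sqrt{np}$ and $\kappa_r\to1$.
	For any data and priors, the following holds.
	\begin{enumerate}[i)]
		\item Every $P\in\cP_r$ is valid.
		\item $\cP_0$ contains every $P$ with $P_{11}\preceq0$ that is a nonnegative combination of the $\Phi_i$ and of matrices \eqref{eq:BAmult} satisfying $R_k\preceq\nu^2\hat R$ and \eqref{eq:BAlmi} with $\nu>0$.
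		\item Suppose $Q_k,R_k,M,S\succ0$ and $\tau_k\geq0$. If
		\begin{equation}
			\begin{aligned}
			&M^{-1}-(\theta-C)S^{-1}(\theta-C)^\top\\
			&\quad\succeq\textstyle\sum_{k=1}^N\tau_k\big(Q_k^{-1}-E_kR_k^{-1}E_k^\top\big)
			\end{aligned}\label{eq:dualS}
		\end{equation}
		for all $\theta\in\R^{p\times n}$, then $\Pi(M,C,S)\in\cP_0$.
	\end{enumerate}
	Under Assumption~\ref{ass:concave}, the following holds as well.
	\begin{enumerate}[i)]
		\setcounter{enumi}{3}
		\item If $M,S\succ0$ and $\Pi(M,C,S)$ is valid, then $\Pi(M,C,\kappa^2S)\in\cP_r$ for every $\kappa>\kappa_r$.
		\item If $\Theta$ is bounded, then $\bigcap_{P\in\cP_0}\cZ(P)=\Theta$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	i) We have $L_P\succeq0$ on $\Theta$.
	By \eqref{eq:LF}, multiplying $L_P$ by $\begin{bmatrix}-\theta^\top&I\end{bmatrix}$ and its transpose gives $F_P$.

	ii) Consider a matrix \eqref{eq:BAmult} and put $B=(\theta-\bar\theta)G_0$.
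	Then $\theta-Y_kG-\bar\theta G_0=E_kG+B$, and expanding gives
	\begin{align*}
		F_{\hat\Phi_k}={}&(1+\nu^{-2})G^\top F_kG+G^\top(\hat R-\nu^{-2}R_k)G\\
		&+\hat F+[\star]^\top Q_k(\nu^{-1}E_kG-\nu B).
	\end{align*}
	By \eqref{eq:BAlmi}, $\hat F\in\cM_0$.
	The other three terms lie in $\cM_0$ by definition.
	Hence $F_P\in\cM_0$ for every nonnegative combination $P$.
	If $P_{11}\preceq0$, then \eqref{eq:LF} gives $L_P\in\cM_0$.

	iii) It suffices to show that $L$ in \eqref{eq:LL} lies in $\cM_0$.
	We use
	\begin{equation*}
		L_k:=\begin{bmatrix}Q_k^{-1}&E_k\\ \star&R_k\end{bmatrix}\in\cM_0,
	\end{equation*}
	which holds since $L_k=\diag(0,F_k)+[\star]^\top Q_k\begin{bmatrix}Q_k^{-1}&E_k\end{bmatrix}$.
	The terms of \eqref{eq:dualS} that are quadratic in $\theta$ show that $J=\sum_k\tau_kX_kR_k^{-1}X_k^\top\succeq S^{-1}\succ0$.
	For $\xi\in\R^p$ and $v\in\R^n$, define
	\begin{align*}
		\eta&=J^{-1}\big(\textstyle\sum_k\tau_kX_kR_k^{-1}Y_k^\top\xi-v\big),\\
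		u_k&=R_k^{-1}(Y_k^\top\xi-X_k^\top\eta).
	\end{align*}
	These vectors are linear in $(\xi,v)$ and satisfy $\sum_k\tau_kX_ku_k=v$.
	Therefore, $\theta$ cancels in
	\begin{equation*}
		\delta(\xi,v)=[\star]^\top L\begin{bmatrix}\xi\\v\end{bmatrix}-\sum_k\tau_k[\star]^\top L_k\begin{bmatrix}\xi\\u_k\end{bmatrix},
	\end{equation*}
	so $\delta$ is a quadratic form with constant coefficients.
	For $\xi\neq0$, we evaluate it at a $\theta$ with $\theta^\top\xi=\eta$.
	There $u_k=-R_k^{-1}E_k^\top\xi$, so the sum equals the quadratic form of the right side of \eqref{eq:dualS} at $\xi$.
	By a Schur complement, the first term is at least the quadratic form of the left side at $\xi$.
	Hence $\delta\geq0$, also for $\xi=0$ by continuity.
	So $L$ is a constant positive semidefinite matrix plus terms $\tau_kT_k^\top L_kT_k$ with constant $T_k$, and $L\in\cM_0$.

	iv) The set $\Theta$ is bounded, because it lies in a nondegenerate matrix ellipsoid.
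	The matrix $\Delta=(\kappa_r/\kappa)M^{1/2}(\theta-C)S^{-1/2}$ satisfies $\|\Delta\|<1$ on $\Theta$.
	Now apply Lemma~\ref{lem:norm}\,ii) and \eqref{eq:normform} with $T_1=M^{1/2}$, $T_2=(\kappa_r/\kappa)S^{-1/2}$, and $\sigma=\kappa_r$.

	v) By i), it suffices to exclude a given $\theta^\circ\notin\Theta$.
	If $\theta^\circ$ violates a prior, we use $\Phi_i\in\cP_0$ from ii).
	Otherwise, there are $k$ and $z$ such that $w=Q_k^{1/2}(\theta^\circ X_k-Y_k)z$ satisfies $\|w\|>\|R_k^{1/2}z\|$.
	With $\xi=Q_k^{1/2}w$ and $v=X_kz$, the Cauchy--Schwarz inequality gives $\xi^\top\theta v<\xi^\top\theta^\circ v$ on $\Theta$.
	In particular, $\xi$ and $v$ are nonzero, and we normalize them.
	Since $\Theta$ is compact, there are $c$ and $h>0$ with
	\begin{equation*}
		|\xi^\top\theta v-c|<h<\xi^\top\theta^\circ v-c\qquad\forall\theta\in\Theta .
	\end{equation*}
	Take orthogonal $U_1$, $U_2$ with first columns $\xi$, $v$, and let
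	\begin{equation*}
		\Delta=h^{-1}\diag(1,tI)\,U_1^\top(\theta-c\,\xi v^\top)U_2\,\diag(1,tI).
	\end{equation*}
	The entry $\Delta_{11}$ does not depend on $t$, and $\Delta_{11}(\theta^\circ)>1$.
	Let $a$ and $b$ have the form $(1,\epsilon,\ldots,\epsilon)$, with $\epsilon>0$ so small that $\sigma=\|a\|\|b\|<\Delta_{11}(\theta^\circ)$.
	For small $t>0$, we have $|\Delta_{ij}|<a_ib_j$ on $\Theta$.
	By Lemma~\ref{lem:norm}\,i) and \eqref{eq:normform}, the set $\|\Delta\|\leq\sigma$ is described by some $P\in\cP_0$.
	It does not contain $\theta^\circ$.
\end{proof}

By ii), the approximations of $\Sigma_k$ computed in \cite{Braendle2025} remain available, and $\bar\theta$, $\nu$, $\hat R$, $\hat Q$ no longer have to be tuned.
The condition $P_{11}\preceq0$ is automatic under Assumption~\ref{ass:concave}.
If \eqref{eq:BAcond} is known from an argument other than \eqref{eq:BAlmi}, one can append $\hat F$ to the constraints $F_k$ without changing $\Theta$, and the same proof applies.

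Statement v) concerns the intersection of all QMIs in the cone, whereas a synthesis uses only one of them.
This is why iv) matters.
It covers all centers and shapes at once, and its constant depends neither on $N$, $m$, and the noise bounds nor on the conditioning of the data.
The price is one matrix variable per sample, where \cite{Braendle2025} needs one scalar.

\subsection{Remaining Conservatism}
We now ask whether iv) can be improved.
Let $\lambda=\sqrt r+\sqrt{r+1}$ and
\begin{equation*}
	\underline\kappa_r=\max\{1,\sqrt p/\lambda\}\cdot\max\{1,\sqrt n/\lambda\}.
\end{equation*}
A set is called LMI-representable if it is a linear image of the solution set of an LMI.
We use two known facts.
The closure of an LMI-representable set is LMI-representable \cite{Gouveia2011}.
The cone of copositive $5\times5$ matrices, i.e., of symmetric $A$ with $x^\top Ax\geq0$ for all entrywise nonnegative $x$, is not LMI-representable \cite{Bodirsky2022}.

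\begin{theorem}\label{thm:sharp}
	The following holds already for $m=1$, $Q_k=I$, equal $R_k$, and no prior.
	\begin{enumerate}[i)]
		\item For all $n$, $p$, $r$, Theorem~\ref{thm:main}\,iv) fails for some data if $\kappa_r$ is replaced by a number below $\underline\kappa_r$.
		Moreover, $\kappa_0=\underline\kappa_0$ and $\kappa_r\leq3\mathrm{e}\,\underline\kappa_r$.
		\item There are data with $n=1$, $p=5$, and $N=6$ for which the cone of valid $P$ with $P_{11}\preceq0$ is not LMI-representable.
	\end{enumerate}
\end{theorem}
\begin{proof}
	i) Fix $\epsilon\in(0,1)$.
	Choose finitely many pairs of unit vectors $(u_k,X_k)$ such that $\|\theta\|\leq(1+\epsilon)\max_ku_k^\top\theta X_k$ for all $\theta$.
	Let $Y_k=-tu_k$ and $R_k=t^2+2t$, with $t>0$ fixed below.
	Then $\ttr=0$ is consistent with the data, and
	\begin{equation*}
		F_k=2t(1-u_k^\top\theta X_k)-\|\theta X_k\|^2 .
	\end{equation*}
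	Hence $\|\theta\|\leq1+\epsilon$ on $\Theta$.
	As $\epsilon$ is arbitrary, it suffices to show that $\Pi(I,0,\sigma^2I)\in\cP_r$ with $\sigma>0$ implies $\sigma\geq(1-\epsilon)\underline\kappa_r$.

	We evaluate the certificate at random points.
	Let $g\in\R^p$ and $h\in\R^n$ be independent standard Gaussian vectors.
	If $\sqrt p\geq\lambda$, put $a=g/\lambda$ and $\xi=g/\sqrt p$.
	Otherwise, put $a=\xi=e_1$.
	Define $b$ and $v$ from $h$ and $n$ in the same way.
	For $\theta=(1-\epsilon)ab^\top$ and $z=(\xi,-v)$, we get
	\begin{equation}
		\E\,z^\top(\sigma I+\cD(\theta))z=2\sigma-2(1-\epsilon)\underline\kappa_r. \label{eq:expect}
	\end{equation}
	By \eqref{eq:normform}, the integrand is a sum of squares plus a sum of terms $F_k(\theta)q^2$.
	Each $q$ lies in the space $\mathcal V$ of polynomials of degree at most $r+1$ in $g$ and at most $r+1$ in $h$.
	We claim
	\begin{equation}
		\E\big[(u_k^\top a)(b^\top X_k)q^2\big]\leq\E\,q^2\qquad\forall q\in\mathcal V. \label{eq:hermite}
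	\end{equation}
	To see this, choose orthonormal coordinates for $g$ and $h$ with $g_1=u_k^\top g$ and $h_1=X_k^\top h$, and condition on the other coordinates.
	Expand $q$ in products of orthonormal Hermite polynomials in $g_1$ and $h_1$ of degree at most $r+1$.
	On these polynomials in $g_1$, the form $\E[g_1q^2]$ has a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{r+1}$; see \cite{deKlerk2020} for a related use of such matrices.
	Its norm is at most its largest row sum $\lambda$.
	So $u_k^\top a$ is represented by a matrix of norm at most one, which is also true if $a=e_1$.
	The same holds for $b^\top X_k$.
	The form in \eqref{eq:hermite} is represented by the Kronecker product of these two matrices, which proves the claim.

	Since $\mathcal V$ is finite-dimensional, $\E[\|\theta\|^2q^2]\leq c\,\E\,q^2$ on $\mathcal V$ for some $c>0$ that does not depend on $t$.
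	With $t=c/(2\epsilon)$, we obtain $\E[F_k(\theta)q^2]\geq(2t\epsilon-c)\,\E\,q^2=0$.
	Hence \eqref{eq:expect} is nonnegative, as required.

	It remains to compare the constants.
	For $r=0$, we have $\lambda=1$ and $\underline\kappa_0=\sqrt{np}$.
	Let $r\geq1$.
	Concavity of the logarithm gives $\prod_{j<r}(d+2j)\leq(d+r-1)^r$ and
	\begin{equation*}
		\sum_{j<r}\ln(1+2j)\geq\frac12\int_0^{2r}\ln s\,\mathrm ds=r\ln(2r/\mathrm e).
	\end{equation*}
	Together with $\lambda^2\leq4r+2$, this yields
	\begin{equation*}
		c_r(d)^2\leq\frac{\mathrm e\,(d+r-1)}{2r}\leq3\mathrm e\max\{1,d/\lambda^2\}.
	\end{equation*}
	Using this for $d=p$ and $d=n$ gives $\kappa_r\leq3\mathrm e\,\underline\kappa_r$.

	ii) Take $R_k=1$, $(X_k,Y_k)=(1,e_k)/\sqrt2$ for $k\leq5$, and $(X_6,Y_6)=(1,0)$.
	Then $\Theta\subset\R^5$ is given by $\|\theta\|\leq1$ and $\|\theta-e_k\|^2\leq2$, and it contains $\ttr=0$.
	A unit vector lies in $\Theta$ exactly if its entries are nonnegative.
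	Let $\mathcal C$ be the set of symmetric $A$ for which there is a $\mu$ with $A\preceq\mu I$ and
	\begin{equation}
		\theta^\top A\theta+\mu(1-\|\theta\|^2)\geq0\qquad\forall\theta\in\Theta. \label{eq:cop}
	\end{equation}
	This says that $P=\diag(A-\mu I,\mu)$ is valid with $P_{11}\preceq0$.
	If the cone in ii) were LMI-representable, then so would be $\mathcal C$.
	Inserting unit vectors in \eqref{eq:cop} shows that every $A\in\mathcal C$ is copositive.
	Conversely, let $A$ be copositive and $\epsilon>0$.
	The compact set of $\theta\in\Theta$ with $\theta^\top(A+\epsilon I)\theta\leq0$ contains no unit vector.
	So a large $\mu$ shows $A+\epsilon I\in\mathcal C$.
	Hence the closure of $\mathcal C$ is the copositive cone, which contradicts the two facts above.
\end{proof}

The worst-case factor of $\cP_r$ is therefore of order
\begin{equation*}
	\sqrt{\Big(1+\frac{n}{r+1}\Big)\Big(1+\frac{p}{r+1}\Big)} .
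\end{equation*}
In particular, $r=n+p$ gives a factor bounded by an absolute constant, although $\theta$ has $np$ entries.
Statement i) concerns the cones $\cP_r$ only, and it does not determine how fast the factor approaches one.
Statement ii) applies to LMIs of every form and size.

\subsection{Comparison with Data Informativity}
The right side of \eqref{eq:dualS} is the S-lemma combination of the QMIs in $\theta^\top$ used in \cite{Waarde2022,Bisoffi2021}.
The left side is any nondegenerate matrix ellipsoid that it certifies, and $\Pi(M,C,S)$ is the dualized multiplier.
A prior $\Pi(M_0,C_0,S_0)$ with $M_0,S_0\succ0$ can be included in the sum as a sample with regressor $I$.

As observed in \cite[Section~II-D]{Braendle2025}, dualization does not preserve the affine dependence on $\tau$.
In the proof of Theorem~\ref{thm:main}\,iii), the nonlinear dependence appears only in constant matrices, which are absorbed by the semidefinite variables of \eqref{eq:cone}.
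The reason is that the QMIs in $\theta$ and in $\theta^\top$ are the two Schur complements of the same matrix $L$.
Thus one does not have to choose between the two descriptions.
A single convex program searches over a cone that contains both, for all weights, together with their sums.

\section{Estimator Synthesis}\label{sec:est}
As in \cite{Braendle2025}, we consider a system and an estimator
\begin{equation*}
	\begin{bmatrix}x_+\\y\end{bmatrix}=\ttr\begin{bmatrix}x\\w_{\mathrm p}\end{bmatrix},\qquad
	\begin{bmatrix}\hat x_+\\ \hat z_{\mathrm p}\end{bmatrix}=\begin{bmatrix}A_{\mathrm E}&B_{\mathrm E}\\C_{\mathrm E}&D_{\mathrm E}\end{bmatrix}\begin{bmatrix}\hat x\\y\end{bmatrix},
\end{equation*}
where $x,\hat x\in\R^{n_x}$ and the index $+$ denotes the next time step.
The signal to be estimated is $z_{\mathrm p}=C_{\mathrm p}x+D_{\mathrm p}w_{\mathrm p}$ with known $C_{\mathrm p}$, $D_{\mathrm p}$.
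Offline records of $s=(x,w_{\mathrm p})\in\R^n$ and $\omega=(x_+,y)\in\R^p$ serve as $X_k$ and $Y_k$.
Separate bounds on the noise in the state and output equations give two constraints per record, with weights of the form $\diag(Q_w,0)$ and $\diag(0,Q_v)$.
A certificate for one block row of $\theta$ becomes a certificate for $\theta$ by padding with zeros.

For a positive definite quadratic storage function $V$, let
\begin{align*}
	q(\omega,s,\hat x)={}&V(x_+,\hat x_+)-V(x,\hat x)\\
	&+\|z_{\mathrm p}-\hat z_{\mathrm p}\|^2-\gamma^2\|w_{\mathrm p}\|^2 .
\end{align*}
For a compact set $\mathcal S$, let $\gamma^*(\mathcal S)$ be the infimum of all $\gamma>0$ for which some estimator and some $V$ satisfy
\begin{equation}
	q(\theta s,s,\hat x)<0\qquad\forall\theta\in\mathcal S,\ (s,\hat x)\neq0. \label{eq:diss}
\end{equation}
This is the best bound on the $\mathcal H_\infty$-norm from $w_{\mathrm p}$ to $z_{\mathrm p}-\hat z_{\mathrm p}$ that a common quadratic storage function can certify on $\mathcal S$.
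Let $\gamma_r$ be the infimum when \eqref{eq:diss} is replaced by $P\in\cP_r$ and
\begin{equation}
	q(\omega,s,\hat x)+[\star]^\top P\begin{bmatrix}\omega\\s\end{bmatrix}<0\qquad\forall(\omega,s,\hat x)\neq0. \label{eq:synth}
\end{equation}
The infimum over an empty set is $\infty$.

Computing $\gamma_r$ is a semidefinite program by a standard argument \cite{Geromel1999,Braendle2024}.
Since \eqref{eq:synth} is strict, we may assume that the off-diagonal block of $V$ is invertible.
A change of the estimator coordinates then gives
\begin{equation}
	V=x^\top Z_1x+(x-\hat x)^\top Z_2(x-\hat x),\quad Z_1,Z_2\succ0. \label{eq:storage}
\end{equation}
After a Schur complement, \eqref{eq:synth} is an LMI in $Z_1$, $Z_2$, $Z_2A_{\mathrm E}$, $Z_2B_{\mathrm E}$, $C_{\mathrm E}$, $D_{\mathrm E}$, $\gamma^2$, and $P$.

Because $q(\omega,0,0)\geq0$, condition \eqref{eq:synth} forces $P_{11}\prec0$.
By Theorem~\ref{thm:main}\,ii) and iii), $\gamma_0$ is thus never larger than the bound that \eqref{eq:synth} gives with the multipliers computed in \cite{Braendle2025}, with dualized multipliers, or with their sums.
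To compare $\gamma_r$ with the optimum, we enlarge $\Theta$ to
\begin{equation*}
	\Theta_\rho=\Big\{\theta+\tfrac{\rho-1}{2}(\theta-\theta')\;\Big|\;\theta,\theta'\in\Theta\Big\},\qquad\rho\geq1.
\end{equation*}
If $\Theta$ is convex and centrally symmetric, this is $\Theta$ scaled by $\rho$ about its center.

\begin{theorem}\label{thm:est}
	Suppose Assumption~\ref{ass:concave} holds and $\Theta$ is bounded.
	Let $\bar\kappa=c_r(n+p)^2$ and $\rho_r=\bar\kappa+\sqrt{\bar\kappa^2-1}$, so that $\rho_0<2(n+p)$ and $\rho_r\to1$.
	Then
	\begin{equation*}
		\gamma^*(\Theta)\leq\gamma_r\leq\gamma^*(\Theta_{\rho_r}).
	\end{equation*}
\end{theorem}
\begin{proof}
	The first inequality follows from Theorem~\ref{thm:main}\,i) by inserting $\omega=\theta s$ in \eqref{eq:synth}.

	For the second, write $\rho=\rho_r>1$ and let \eqref{eq:diss} hold on $\Theta_\rho$.
	Since $q(0,0,\hat x)$ is negative definite, $\bar q(\omega,s)=\max_{\hat x}q(\omega,s,\hat x)$ is a quadratic form.
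	It satisfies $\bar q(\omega,0)\geq0$, and $\bar q(\theta s,s)<0$ for $\theta\in\Theta_\rho$ and $s\neq0$.
	Let $P$ be the matrix of the form $-\bar q-\epsilon\|(\omega,s)\|^2$ with $\epsilon>0$.
	Then \eqref{eq:synth} holds and $P_{11}\prec0$.
	By compactness, $F_P\succ0$ on $\Theta_\rho$ for small $\epsilon$.
	It remains to show $P\in\cP_r$.

	By \eqref{eq:LF}, $L_P\succ0$ on $\Theta_\rho$.
	Since $L_P$ is affine, this means
	\begin{equation*}
		(\rho+1)L_P(\theta)\succ(\rho-1)L_P(\theta')\qquad\forall\theta,\theta'\in\Theta.
	\end{equation*}
	Put $K=L_P(\ttr)^{-1/2}L_P(\theta)L_P(\ttr)^{-1/2}$.
	Taking $\ttr$ for either of the two points gives $\frac{\rho-1}{\rho+1}I\prec K\prec\frac{\rho+1}{\rho-1}I$ on $\Theta$.
	As $\bar\kappa=(\rho^2+1)/(2\rho)$, the symmetric matrix
	\begin{equation*}
		\Delta=\frac{\rho^2-1}{2\rho}K-\bar\kappa I
	\end{equation*}
	satisfies $\|\Delta\|<1$ on $\Theta$.
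	Lemma~\ref{lem:norm}\,ii) with $d_1=d_2=n+p$ gives $\bar\kappa I+\cD(\Delta)\in\cM_r$.
	Multiplying by $\begin{bmatrix}I&I\end{bmatrix}$ and its transpose yields $\bar\kappa I+\Delta\in\cM_r$.
	Hence $K\in\cM_r$ and $L_P\in\cM_r$.
\end{proof}

If $\Theta$ lies within distance $\delta$ of $\ttr$, then $\Theta_\rho$ lies within distance $\rho\delta$.
Since \eqref{eq:diss} is strict, it follows that already $\gamma_0$ converges to the model-based optimum $\gamma^*(\{\ttr\})$ along every sequence of data sets for which $\Theta$ shrinks to $\ttr$.

\section{Analytical Examples}
Two examples show that the earlier families admit no bound as in Theorem~\ref{thm:main}\,iv).
Both can be checked by hand, and we do not report numerical experiments.
For the method of \cite{Braendle2025}, we use the prior proposed there, which comes from stacking the data.
For $m=1$, $Q_k=I$, and $R_k=\alpha^2$, it reads
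\begin{equation}
	\big\|\begin{bmatrix}E_1&\ldots&E_N\end{bmatrix}\big\|\leq\alpha\sqrt N. \label{eq:stacked}
\end{equation}

In the first example, $n=p=1$, $\alpha=1$, $X_1=X_2=1$, and $Y_{1,2}=\pm(1-\delta)$ with $0<\delta<1$.
Then $\Theta=[-\delta,\delta]$ and
\begin{equation*}
	F_{1,2}=2\delta-\delta^2\pm2(1-\delta)\theta-\theta^2 .
\end{equation*}
The prior \eqref{eq:stacked} is $F_1+F_2\geq0$, and \eqref{eq:BAmult} gives $F_k+\hat R\geq0$.
For scalars, dualization only multiplies a QMI by a positive number.
So the left side of any QMI from the two families, or of a sum of such QMIs, is bounded below by a nonnegative combination of $F_1$ and $F_2$.
Each such combination is nonnegative on an interval of radius $\sqrt{2\delta-\delta^2}\geq\sqrt\delta$.
Even together, the two families thus lose a factor of at least $\delta^{-1/2}$.
In contrast, $\kappa_0=1$, so $\cP_0$ contains the interval $[-\sigma,\sigma]$ for every $\sigma>\delta$.

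In the second example, we take any asymptotically stable system from Section~\ref{sec:est} with $n_x\geq2$ and one joint noise bound $\|W_k\|\leq\alpha$.
Suppose the realized noise is zero, $X_k=e_k$ for $k\leq n$, and the other samples are recorded close to rest, with $\sum_{k>n}\|X_k\|^2\leq1$.
Then $\|\theta-\ttr\|\leq\alpha\sqrt n$ on $\Theta$.
By Theorem~\ref{thm:est}, $\gamma_0$ tends to the finite value $\gamma^*(\{\ttr\})$ as $\alpha\to0$, uniformly in $N$.

The prior \eqref{eq:stacked}, however, contains the ball of radius $\beta=\alpha\sqrt{N/2}$ around $\ttr$.
Suppose \eqref{eq:synth} holds with $V$ as in \eqref{eq:storage} and with $P$ as in Lemma~\ref{lem:barrier}.
For $x\neq0$, choosing $s=(x,0)$, $\omega=\ttr s$, and $\hat x=x$ gives
\begin{equation*}
	s^\top F_P(\ttr)s<x^\top Z_1x .
\end{equation*}
Next, let $s=0$, $\hat x=0$, and $\omega=u=(x_+,0)$, where $x_+$ is a unit eigenvector for $\lambda_{\max}(Z_1)$.
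This gives $-u^\top P_{11}u>\lambda_{\max}(Z_1)$.
By \eqref{eq:barrier} with $U=\begin{bmatrix}I_{n_x}&0\end{bmatrix}^\top$, we obtain
\begin{equation*}
	n_x\lambda_{\max}(Z_1)\geq\tr\,Z_1>(n_x-1)\beta^2\lambda_{\max}(Z_1),
\end{equation*}
and hence $\beta^2<2$.
With the prior \eqref{eq:stacked}, the synthesis of \cite{Braendle2025} is therefore infeasible for all $N\geq4/\alpha^2$, however its parameters are tuned.
A better prior could be found here by weighting the samples by hand.
By Theorem~\ref{thm:main}\,iii), the optimization over $\cP_0$ already includes this choice.

\section{Conclusion}
We derived convex cones of QMIs for instantaneous noise that need no prior and contain both the multipliers computed in \cite{Braendle2025} and the dualized multipliers of the data-informativity framework.
With concave priors or none, they contain every valid nondegenerate matrix ellipsoid up to a factor that does not depend on the data.
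We determined this factor exactly for the smallest cone and up to an absolute constant for all others.
For bounded consistent sets, this also bounds the conservatism of the estimator synthesis relative to common quadratic storage functions.
The LMIs grow quickly with $r$, and we leave open whether other LMIs of polynomial size can achieve a factor of smaller order than $\sqrt{np}$.

\end{document}
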